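# Counting Odd Orders: The Cost of Exact Shapley Values Beyond Paired Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Paired sampling cancels every even-order Fourier interaction of a $d$-player game at a cost of a factor of two. We ask whether some other pattern of coalitions cancels further orders as cheaply, and we study this question for exact cancellation. Our main structural result classifies, for large $d$, all weighted sums of polynomially many coalitions that cancel a given set of orders, provided those orders stay a logarithmic distance from $0$ and $d$. Every such sum is built from complementary pairs and a correspondingly small number of local Laplacian stencils. We then determine the query exponent of exact Shapley values for games whose spectrum lies on a known set of orders. Suppose the set contains $r$ odd orders, with $1\le r\le d^{o(1)}$ and none above $d-40r\log_2 d$. Then $d^{(1+o(1))r}$ evaluations are necessary and sufficient, even for adaptive randomized algorithms. The exponent depends neither on which odd orders occur nor on how many even orders occur. Exactness on any constant fraction of the odd orders requires exponentially many evaluations.

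## 1 Introduction

Shapley values (Shapley, 1953) are a standard way to divide a prediction among the features of a model (Lundberg & Lee, 2017). For a value function $f:2^{[d]}\to\mathbb R$, player $i$ receives

$$\phi_i(f)=\frac1d\sum_{S\subseteq[d]\setminus\{i\}}\binom{d-1}{|S|}^{-1}\big[f(S\cup\{i\})-f(S)\big].$$

A model-agnostic method sees $f$ only through evaluations and can afford few of the $2^d$ coalitions. Interactions that it neither fits nor cancels become error.

### 1.1 Estimators That Cancel Interactions

The best-known cancellation is paired sampling, which evaluates each coalition $S$ together with its complement $S^c$ (Covert & Lee, 2021). Fumagalli et al. (2026a) explain its success. Shapley values depend only on $f_{\rm odd}(S)=\frac12(f(S)-f(S^c))$, and a pair reveals this component exactly. Two evaluations therefore remove about $d/2$ interaction orders at once. Their estimator, OddSHAP, handles the remaining odd interactions by selecting and fitting them.

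This explanation invites a second step. Could quadruples of coalitions remove the orders congruent to $3$ modulo $4$? Could some design of polynomial size remove many high odd orders together? Counting dimensions does not rule this out, because a single pair already annihilates a space of dimension $2^{d-1}$.

### 1.2 Our Work

For a set of orders $K\subseteq\{0,\dots,d\}$, let $\mathcal V_K$ be the space of games whose Fourier interactions have orders in $K$. Let $Q(K)$ be the number of evaluations needed to compute all Shapley values exactly on $\mathcal V_K$. Logarithms are base 2 unless marked otherwise.

We prove that if $K$ has $r\ge1$ odd members, all at most $d-40r\log d$, then

$$\left(\frac{d}{(2r\log d)^{C}}\right)^{r}\ \le\ Q(K)\ \le\ 2\sum_{j=0}^{r}\binom dj \tag{1}$$

for an absolute constant $C$. In this range, and for $r=d^{o(1)}$, each odd order costs a factor of $d^{1+o(1)}$. The even orders do not affect the exponent.

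Our contributions are the following.

1. **A classification of exact filters.** Consider weighted sums of at most $s/2$ coalitions, where $d$ is large and $d\le s\le 2^{d^{1/300}}$. We describe all those that cancel a given set of orders between $20\log s$ and $d-20\log s$ (Theorem 3.2). Complementation is the only nonlocal operation involved.

2. **The StencilSHAP rule.** For any known set with $r$ odd orders, we compute exact Shapley values from the coalitions of size at most $r$ and their complements (Proposition 4.1). The orders themselves can be arbitrarily large.

3. **Matching lower bounds.** We prove (1) against adaptive randomized algorithms (Theorem 5.3). For fixed $r$ and odd orders at least $40r\log d$ away from both ends, StencilSHAP uses the optimal number of complementary pairs up to a factor $1+o(1)$. Any constant fraction of the odd orders costs $2^{\Omega(d)}$ evaluations (Proposition 5.2).

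## 2 Prior Work on Exact Cancellation

Write $\chi_T(S)=(-1)^{|S\cap T|}$ and $\mathcal V_K=\operatorname{span}\{\chi_T:|T|\in K\}$. A function is *odd* if $f(S^c)=-f(S)$ and *even* if $f(S^c)=f(S)$. The character $\chi_T$ has the parity of $|T|$. We use the following formula.

**Theorem 2.1** (Fourier formula; see Zhou et al., 2025; Fumagalli et al., 2026a). *If $|T|$ is odd and $i\in T$, then $\phi_i(\chi_T)=-2/|T|$. Otherwise $\phi_i(\chi_T)=0$.*

Earlier exactness results concern games of bounded order, for which $K=\{0,1,\dots,k\}$. Paired KernelSHAP is exact for $k=2$ (Mayer & Wüthrich, 2025), which also follows from its equivalence with second-order regression (Fumagalli et al., 2026b). The fractional factorial designs of Zhou et al. (2025) handle $k=4$ with $O(d^2)$ evaluations. Hu & Wang (2023) handle every $k$ using the coalitions of size at most $\lceil k/2\rceil$ and their complements.

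The closest lower bounds are due to Uribarri & Matakos (2026). They treat bounded-order games and adaptive methods, and obtain in particular about $d^2/2$ evaluations for order three and $d^2$ for order four. We claim no novelty for the bounded-order case.

Bounds of this kind go back to Rao (1947). One finds a low-degree polynomial that vanishes on the design and then squares it. This requires all lower orders of the relevant parity to be available. Section 5 adapts the argument to sets with gaps, but the result weakens as the orders grow. At orders near $d/2$ it gives only about $3^r$.

Designs with arbitrary sets of vanishing orders were introduced by Delsarte (1973), whose linear programming bound uses nonnegative weights. Our weights may have either sign. Valyuzhenich (2021) studies minimum supports of signed functions whose spectrum lies in an interval of orders. We study functions whose spectrum omits a few arbitrary orders.

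## 3 Our Insights on Filters

We represent a weighted sum of evaluations by a vector $\nu:2^{[d]}\to\mathbb R$. It acts on games by $\langle\nu,f\rangle=\sum_S\nu(S)f(S)$, and its cost $\|\nu\|_0$ is the size of its support. Put $\hat\nu(T)=\langle\nu,\chi_T\rangle$. We say that $\nu$ *filters* $K$ if $\hat\nu(T)=0$ whenever $|T|\in K$. The distance between two coalitions is the size of their symmetric difference $S\oplus S'$.

### 3.1 Pairs and Stencils

There are two evident ways to build a filter. The first is pairing: an odd vector filters every even order, and an even vector filters every odd order.

The second uses the Laplacian of the cube,

$$(\Delta f)(S)=\frac12\sum_{i=1}^d\big[f(S)-f(S\oplus\{i\})\big].$$

This operator is symmetric and satisfies $\Delta\chi_T=|T|\chi_T$. Let $q_K(z)=\prod_{k\in K}(z-k)$, and let $\delta_S$ be the unit vector at $S$. The *stencil* $q_K(\Delta)\delta_S$ filters $K$ and is supported within distance $|K|$ of $S$.

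For fixed $r$, one stencil of degree $r$ has $\Theta(d^r)$ points. Overlapping stencils can cancel each other, so a sum of them might be much cheaper than its parts. Our first result limits this saving.

**Lemma 3.1** (Stencils expand). *Work on the cube $2^{[n]}$ with $n$ sufficiently large. Let $q$ be a polynomial of degree $r\ge1$, let $\mu\ne0$, and put $N=n^r\|\mu\|_0$. If $\log N\le n^{1/100}$, then*

$$\|q(\Delta)\mu\|_0\ \ge\ N\,(\log N)^{-50\log_nN}\ \ge\ \sqrt N .$$

All proofs are in Appendix A.

### 3.2 The Classification

Diagonalizing $\Delta$ shows that every filter of $K$ has the form $q_K(\Delta)\mu$. This says nothing about cost, because $\mu$ may have $2^d$ nonzero entries. Our main structural result is that, after the two parities are separated, a sparse filter has a sparse quotient.

**Theorem 3.2** (Classification of sparse filters). *Let $d$ be sufficiently large, let $d\le s\le2^{d^{1/300}}$, and set $\eta=100\log(2\log s)/\log d$. Let $K\subseteq[20\log s,\ d-20\log s]$ be a set of orders, with odd members $K_{\rm o}$ and even members $K_{\rm e}$. A vector $\nu$ with $\|\nu\|_0\le s/2$ filters $K$ if and only if*

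$$\nu=q_{K_{\rm o}}(\Delta)\,\mu_{\rm o}+q_{K_{\rm e}}(\Delta)\,\mu_{\rm e},$$

*where $\mu_{\rm o}$ is odd, $\mu_{\rm e}$ is even, and*

$$\|\mu_{\rm o}\|_0\le\frac{2s^\eta\|\nu\|_0}{d^{|K_{\rm o}|}},\qquad \|\mu_{\rm e}\|_0\le\frac{2s^\eta\|\nu\|_0}{d^{|K_{\rm e}|}}.$$

Thus every such filter is a sum of stencils centered at complementary pairs. When $s$ is polynomial in $d$, the loss $s^\eta$ is polylogarithmic.

The proof starts from the fact that a coalition separates at most two of the three pairs among any three players. Antisymmetrizing in a suitable pair of players therefore shrinks a filter by a constant factor. By induction, the filter is invariant, up to a few stencils, under all permutations within two blocks of players. We make this invariance exact by subtracting stencils. What remains is a polynomial division problem in two variables.

**Corollary 3.3** (Rigidity of pairing). *Fix $c>0$ and let $d$ be sufficiently large. Suppose $\|\nu\|_0\le d^c$ and $\nu$ filters more than $c$ orders of one parity, each at distance at least $20(c+1)\log d$ from $0$ and $d$. Then $\nu$ filters all orders of that parity. It is even if these orders are odd, and odd if they are even.*

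For $c<1$, cancelling even one such order forces the coalitions to come in complementary pairs. The corollary also resembles Descartes' rule of signs: the number of terms in $\hat\nu$ limits the number of layers of the cube on which it can vanish.

## 4 StencilSHAP

Stencils also give an exact rule for Shapley values. A connection between Shapley values and the cube Laplacian was established by Stern & Tettenhorst (2019). We use it through polynomial interpolation of $1/z$.

For a set $J$ of odd orders, define

$$R_J(z)=\prod_{k\in J}\Big(1-\frac zk\Big),\qquad P_J(z)=\frac{1-R_J(z)}{z},\qquad \sigma_i=\delta_{\{i\}}-\delta_\emptyset .$$

For nonempty $J$, the polynomial $P_J$ has degree $|J|-1$ and equals $1/k$ at every $k\in J$.

> **Algorithm 1: StencilSHAP**
>
> **Require:** a value function $f$ and the set $J$ of its odd orders, with $r=|J|\ge1$.
>
> 1. Evaluate $f(S)$ and $f(S^c)$ for all $|S|\le r$, and form $f_{\rm odd}(S)$.
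> 2. Compute $g=P_J(\Delta)f_{\rm odd}$ at the empty set and the singletons.
> 3. **Return** $g(\{i\})-g(\emptyset)$ for each $i\in[d]$.

**Proposition 4.1** (Exactness). *For every game $f$ and every set $J$ of odd orders,*

$$\phi_i(f)=\langle P_J(\Delta)\sigma_i,\ f_{\rm odd}\rangle+\phi_i\big(R_J(\Delta)f\big). \tag{2}$$

*The vector $P_J(\Delta)\sigma_i$ is supported on coalitions of size at most $|J|$. In particular, Algorithm 1 is exact whenever all odd orders of $f$ belong to $J$.*

**Computational Complexity.** Write $B(r)=\sum_{j\le r}\binom dj$. The algorithm makes at most $2B(r)$ evaluations. By Horner's rule it needs $O(rd^r)$ arithmetic operations, since each application of $\Delta$ reduces by one the radius on which values are needed. For $J=\{1,3,\dots,2r-1\}$ it uses the same coalitions as Hu & Wang (2023).

## 5 Optimality

Call a family $X$ of coalitions an *exact design* for $K$ if every $f\in\mathcal V_K$ that vanishes on $X$ has $\phi(f)=0$. Equivalently, there are vectors $\nu_1,\dots,\nu_d$ supported on $X$ with $\langle\nu_i,f\rangle=\phi_i(f)$ for all $f\in\mathcal V_K$. Formally, $Q(K)$ is the minimum size of an exact design. It is monotone in $K$. A standard argument shows that more general algorithms gain nothing.

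**Lemma 5.1** (Adaptivity and randomness). *For every adaptive randomized algorithm making fewer than $Q(K)$ evaluations, there is an $f\in\mathcal V_K$ on which it returns $\phi(f)$ with probability zero.*

Our first bound fills the gaps in $K$ with stencils and then applies a Rao-type argument.

**Proposition 5.2** (An explicit bound). *Suppose $K$ contains $r\ge1$ odd orders, the largest being $k<d$. With $\kappa=(2d-k+1)/(k+1)$,*

$$Q(K)\ge(1-1/\kappa)\,\kappa^r-1 .$$

*Consequently, for each fixed $\alpha>0$, any $K$ with at least $\alpha d$ odd orders has $Q(K)\ge2^{\Omega_\alpha(d)}$.*

For example, exactness on the orders congruent to $3$ modulo $4$ takes exponentially many evaluations. For fixed $k$, Propositions 4.1 and 5.2 give $Q(K)=\Theta(d^r)$. The classification shows that the exponent remains $r$ when the orders grow.

**Theorem 5.3** (The exponent counts odd orders). *There is an absolute constant $C$ with the following property. Let $d\ge2$, and let $K$ have exactly $r\ge1$ odd members, all at most $d-40r\log d$.*

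*(a) We have*

$$\left(\frac{d}{(2r\log d)^C}\right)^r\le Q(K)\le2B(r).$$

*In particular, $Q(K)=d^{(1+o(1))r}$ when $r=d^{o(1)}$.*

*(b) Suppose in addition that $r$ is fixed and all odd members are at least $40r\log d$. Then every exact design meets at least $(1-o(1))\binom dr$ complementary pairs. StencilSHAP uses $(1+o(1))\binom dr$ pairs.*

The spaces $\mathcal V_K$ account for all convex classes with two natural symmetries. One is relabeling the players. The other is a *flip* $f(S)\mapsto f(S\oplus\{i\})$, which under baseline imputation exchanges the explained value and the baseline value of feature $i$.

**Corollary 5.4** (Symmetric classes and single games).

*(a) Let $\mathcal F$ be a nonempty convex class of games closed under relabelings and flips. Its differences span $\mathcal V_K$ for some $K$. The smallest fixed family of coalitions whose values determine $\phi$ on $\mathcal F$ has size $Q(K)$.*

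*(b) Let $f$ be any game, and let $K$ be the set of orders present in $f$. The smallest fixed linear rule that is exact on every game obtained from $f$ by relabelings and flips uses $Q(K)$ coalitions.*

## 6 Discussion

Fumagalli et al. (2026a) showed what paired sampling removes. Our results give a converse for exact cancellation. In the range of Theorem 3.2, pairs and local stencils generate all sparse filters. In the range of Theorem 5.3, one fixed design attains the optimal exponent simultaneously for all sets with $r=d^{o(1)}$ odd orders. This supports the choice made in OddSHAP to exploit sparsity within the odd orders, since removing whole orders quickly becomes unaffordable.

**Limitations and Future Directions.** Our results concern exact evaluations and exact answers. They give no lower bound on mean squared error, and StencilSHAP can amplify noise or orders omitted from $J$. We report no experiments. The constants in Theorems 3.2 and 5.3 are large, so these theorems are asymptotic. Proposition 5.2 is the bound to use for moderate $d$.

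Some restriction near order $d$ is necessary. For odd $d$, the space $\mathcal V_{\{1,d\}}$ has two odd orders but dimension only $d+1$. We do not know whether the logarithmic loss in Theorem 5.3(a) can be removed. It also remains open to classify filters for classes that are closed under relabeling but not under flips.

## References

Covert, I. and Lee, S.-I. Improving KernelSHAP: Practical Shapley value estimation using linear regression. *AISTATS*, 2021.

Delsarte, P. An algebraic approach to the association schemes of coding theory. *Philips Research Reports Supplements* 10, 1973.

Frankl, P. and Pach, J. On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 1983.

Friedman, J. and Tillich, J.-P. Generalized Alon–Boppana theorems and error-correcting codes. *SIAM Journal on Discrete Mathematics*, 2005.

Fumagalli, F., Butler, L., Kang, J. S., Ramchandran, K., and Witter, R. T. An odd estimator for Shapley values. *ICML*, 2026a. arXiv:2602.01399.

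Fumagalli, F., Witter, R. T., and Musco, C. PolySHAP: Extending KernelSHAP with interaction-informed polynomial regression. arXiv:2601.18608, 2026b.

Hu, L. and Wang, K. Computing SHAP efficiently using model structure information. arXiv:2309.02417, 2023.

Lundberg, S. M. and Lee, S.-I. A unified approach to interpreting model predictions. *NeurIPS*, 2017.

Mayer, M. and Wüthrich, M. V. Shapley values: Paired-sampling approximations. Preprint, 2025.

Rao, C. R. Factorial experiments derivable from combinatorial arrangements of arrays. *Supplement to the Journal of the Royal Statistical Society*, 1947.

Shapley, L. S. A value for $n$-person games. In *Contributions to the Theory of Games II*, 1953.

Stern, A. and Tettenhorst, A. Hodge decomposition and the Shapley value of a cooperative game. *Games and Economic Behavior*, 2019.

Uribarri, G. and Matakos, A. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.

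Valyuzhenich, A. Eigenfunctions and minimal 1-perfect bitrades in the Hamming graph. *Discrete Mathematics*, 2021.

Zhou, Z., Mee, R., Hamers, H., and Zheng, W. Fast approximation of Shapley values through fractional factorial designs. *Journal of the American Statistical Association*, 2025.

## A Delayed Proofs

We repeatedly use three facts. Applying $q(\Delta)$ multiplies $\hat\nu(T)$ by $q(|T|)$. The operator $\Delta$ commutes with relabelings, flips and the two parity projections. A parity projection at most doubles the size of a support.

### A.1 Proof of Lemma 3.1

Let $Y$ be the support of $\mu$ and $Z$ the support of $q(\Delta)\mu$. Set

$$\Lambda=\log N,\qquad \rho=\log_nN\ge r,\qquad L=\lceil4\rho\rceil .$$

For large $n$ we have $L\le5\rho\le5\Lambda\le\sqrt n$. Write $\Delta=(n-A)/2$, where $A$ is the adjacency matrix of the cube.

**Step 1: A local inverse.** Fix $W\subseteq[n]$ with $|W|=L$. Consider functions $g(T)$ that depend only on $u=|T\cap W|$ and $v=|T\setminus W|$. On these,

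$$(Ag)(u,v)=u\,g(u-1,v)+(L-u)\,g(u+1,v)+v\,g(u,v-1)+(n-L-v)\,g(u,v+1).$$

For $u\le L-r$, the expression $(q(\Delta)g)(u,v)$ therefore contains $g(u+r,v)$ with a nonzero coefficient. Its other terms $g(u',v')$ satisfy $u'<u+r$ and $|u'-u|+|v'-v|\le r$.

Set $g(u,v)=0$ for $u<r$. Successively for $u=0,\dots,L-r$, define $g(u+r,\cdot)$ by requiring

$$(q(\Delta)g)(u,v)=\mathbf 1[(u,v)=(0,0)].$$

We claim that $g$ is supported where $u-v\ge r$. Indeed, when $u<v$, the equation defining $g(u+r,v)$ has right side zero. All its other terms have $u'-v'<r$ and vanish by induction.

It follows that $e=q(\Delta)g-\delta_\emptyset$ is supported where $u>L-r$ and $u\ge v$. For each $y\in Y$, symmetry of $\Delta$ gives

$$\sum_{z\in Z}(q(\Delta)\mu)(z)\,g(y\oplus z)=\mu(y)+\sum_{y'\in Y}\mu(y')\,e(y\oplus y').$$

Since $\mu(y)\ne0$, at least one of the following holds.

- **(I)** For some $y'\in Y$, the set $T=y\oplus y'$ satisfies $|T|\le2L$ and $|T\cap W|>L-r$.
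- **(II)** For some $z\in Z$, the set $T=y\oplus z$ satisfies $|T|\le2L$ and $|T\cap W|\ge(|T|+r)/2$.

**Step 2: A random choice of $W$.** Choose $W$ uniformly. For fixed $T$ and $a\ge0$, a union bound gives $\Pr[|T\cap W|\ge a]\le2^{|T|}(L/n)^a$. For each $y$, event (I) thus has probability at most

$$|Y|\,4^L(L/n)^{L-r}\le n^\rho\,4^{5\rho}\,n^{-3\rho/2}\le\tfrac12 .$$

Let $N_j$ count the pairs in $Y\times Z$ at distance $j$. Summing the probability of (II) over $y$ yields

$$\frac{|Y|}2\le\sum_{j\le2L}N_j\,2^j\,(L/n)^{(j+r)/2}. \tag{3}$$

**Step 3: Counting close pairs.** We use a small-set eigenvalue estimate in the spirit of Friedman & Tillich (2005). For a uniformly random $T\subseteq[n]$, Parseval's identity gives

$$\|A^j\mathbf 1_Y\|_2^2=\mathbb E\big[(n-2|T|)^{2j}\,\hat{\mathbf 1}_Y(T)^2\big],\qquad \mathbb E\big[\hat{\mathbf 1}_Y(T)^2\big]=|Y|.$$

Also $\hat{\mathbf 1}_Y(T)^2\le|Y|^2$. By Hoeffding's inequality, $(n-2|T|)^2>24\Lambda n$ has probability at most $2e^{-12\Lambda}\le N^{-11}$. For $j\le2L$ we have $n^j|Y|\le N^{11}$, so

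$$\|A^j\mathbf 1_Y\|_2^2\le(24\Lambda n)^j|Y|+n^{2j}|Y|^2N^{-11}\le2(24\Lambda n)^j|Y|.$$

Hence $N_j\le\langle\mathbf 1_Z,A^j\mathbf 1_Y\rangle\le\sqrt{2|Y||Z|}\,(24\Lambda n)^{j/2}$. Substituting in (3) and summing the geometric series gives

$$\frac{|Y|}2\le2\sqrt{2|Y||Z|}\,(L/n)^{r/2}(96\Lambda L)^L .$$

Therefore

$$|Z|\ge\frac{N}{32L^r(96\Lambda L)^{2L}}\ge N\Lambda^{-50\rho}.$$

The last step uses $32\le\Lambda$, $L\le\Lambda^2$ and $96\Lambda L\le\Lambda^4$, which hold for large $n$ because $\Lambda\ge\log n$. Finally, $\Lambda\le n^{1/100}$ implies $\Lambda^{50\rho}\le\sqrt N$. ∎

### A.2 Proof of Theorem 3.2

A vector of the stated form clearly filters $K$. Conversely, if $\nu$ filters $K$, then its odd part filters $K_{\rm o}$ and its even part filters $K_{\rm e}$. Each part has at most $2\|\nu\|_0\le s$ nonzero entries.

We may therefore assume that $K$ has a single parity, that $\nu$ has the same parity, and that $\|\nu\|_0\le s$. With $r=|K|$, we must find $\mu$ of this parity satisfying

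$$\nu=q_K(\Delta)\mu,\qquad d^r\|\mu\|_0\le s^\eta\|\nu\|_0 .$$

The case $r=0$ is trivial. Until the last paragraph of the proof, assume $r\ge1$ and $d^r\le s^3$.

Let $t_0=\lceil2\log s\rceil$ and $K_t=\{k-t:k\in K\}$. We prove the following by downward induction on $t\in\{0,\dots,t_0\}$.

**Claim.** *On $n=d-2t$ players, suppose $\nu$ has the parity of $K_t$, filters $K_t$, and satisfies $\|\nu\|_0\le(2/3)^ts$. Then $\nu=q_{K_t}(\Delta)\mu$ for some $\mu$ of the same parity with $n^r\|\mu\|_0\le s^2$.*

For $t=t_0$ we have $\nu=0$. Now let $t<t_0$ and write $q=q_{K_t}$. Every use of Lemma 3.1 below has $n\ge d/2$ and $\log N=O(\log^2s)$. Its hypothesis therefore holds for large $d$.

**Step 1: Antisymmetrization.** This step adapts the differencing argument used for null designs (compare Frankl & Pach, 1983).

Call a pair of players *light* if at most two thirds of the coalitions in the support of $\nu$ contain exactly one of them. A coalition separates at most two pairs of any triple, so every triple contains a light pair. The graph of light pairs consequently has at most two components. Denote them by $C_1,C_2$, with sizes $n_1\ge n_2\ge0$.

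Let $\tau$ transpose a light pair $a,b$. Then

$$\nu-\tau\nu=h\otimes\nu',\qquad h=\delta_{\{a\}}-\delta_{\{b\}},\qquad \nu'(S)=\nu(S\cup\{a\})-\nu(S\cup\{b\}).$$

Here $h$ lives on the players $a,b$, and $\nu'$ lives on the other $n-2$ players.

The vector $h$ has pure Fourier order one. Thus $\nu'$ has the parity of $K_{t+1}$ and filters $K_{t+1}$. Lightness gives $\|\nu'\|_0\le\frac23\|\nu\|_0$. By induction, $\nu'=q_{K_{t+1}}(\Delta)\mu'$ with $\|\mu'\|_0\le s^2$. Since $\Delta(h\otimes\mu')=h\otimes(\Delta+1)\mu'$, we obtain

$$\nu-\tau\nu=q(\Delta)(h\otimes\mu').$$

Let $G$ be the group of permutations preserving each of $C_1$ and $C_2$. Every $\pi\in G$ is a product of at most $n^2$ light transpositions. To see this, route the correct label to a leaf of a spanning tree of each component, delete that leaf, and repeat. Telescoping now gives

$$\nu-\pi\nu=q(\Delta)\mu_\pi,\qquad\|\mu_\pi\|_0\le2n^2s^2\le2s^4. \tag{4}$$

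**Step 2: Making the symmetry exact.** By (4), for $\pi,\pi'\in G$ the operator $q(\Delta)$ annihilates $\mu_{\pi\pi'}-\mu_\pi-\pi\mu_{\pi'}$. This vector has at most $6s^4$ nonzero entries, so it is zero by Lemma 3.1.

Apply the usual averaging argument for cocycles of a finite group. If $\bar\mu$ is the average of $\mu_{\pi'}$ over $\pi'\in G$, then

$$\mu_\pi=\bar\mu-\pi\bar\mu .$$

The vector $\bar\mu$ need not be sparse, but it is nearly constant on orbits. On each $G$-orbit $O$ of coalitions, choose a most frequent value of $\bar\mu$, and let $p_O$ be its relative frequency. For $S\in O$ and uniformly random $\pi\in G$, the probability that $\bar\mu(S)\ne\bar\mu(\pi^{-1}S)$ is at least $1-p_O$. Therefore

$$\sum_O|O|(1-p_O)\le\mathbb E_\pi\|\mu_\pi\|_0\le2s^4 .$$

Subtract the chosen value on every orbit. The resulting vector $\tilde\mu$ has at most $2s^4$ nonzero entries and still satisfies $\tilde\mu-\pi\tilde\mu=\mu_\pi$. By (4), $\nu-q(\Delta)\tilde\mu$ is $G$-invariant.

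Let $\mu_1$ be the projection of $\tilde\mu$ onto the parity of $\nu$, and put $\nu_0=\nu-q(\Delta)\mu_1$. Then $\nu_0$ is $G$-invariant, has the parity of $K_t$, and filters $K_t$. Since $(n+1)^r\le2d^r\le2s^3$, we also have

$$\|\nu_0\|_0\le s+4s^4(n+1)^r\le s^8.$$

**Step 3: Dividing the invariant part.** Put $D=\lfloor8\log s\rfloor$. Every $k\in K_t$ satisfies

$$\min(k,n-k)\ge20\log s-t_0\ge2D+1. \tag{5}$$

An orbit consists of the coalitions with $a$ members in $C_1$ and $b$ members in $C_2$. Its size is at least $2^{\min(a,n_1-a)+\min(b,n_2-b)}$. For orbits in the support of $\nu_0$, this exponent is at most $D$.

Write $u=|T\cap C_1|$ and $v=|T\cap C_2|$. The sum of $\chi_T(S)$ over all $a$-subsets $S$ of $C_1$ is a Krawtchouk polynomial of degree $a$ in $u$. Replacing $a$ by $n_1-a$ multiplies this sum by $(-1)^u$. The same holds for $C_2$ and $v$. When $|T|$ has the parity of $K_t$, the signs $(-1)^u$ and $(-1)^v$ differ by a fixed factor. For these $T$ we can therefore write

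$$\hat\nu_0(T)=F(u,v)+(-1)^vH(u,v),$$

where $F$ and $H$ are polynomials of total degree at most $D$. We show that the right side equals $q(u+v)\Psi(u,v)$ for a suitable $\Psi$.

*Case $n_2\ge2D+1$.* For $k\in K_t$, the line $u+v=k$ contains $\min(k,n-k,n_2)+1$ consecutive feasible lattice points. By (5), at least $D+1$ of them have even $v$ and at least $D+1$ have odd $v$. Hence $F+H$ and $F-H$ both vanish on the entire line. So $q(u+v)$ divides both $F$ and $H$. We may take $\Psi=F'+(-1)^vH'$, where the quotients $F',H'$ have degree at most $D$.

*Case $n_2\le2D$.* Fix $v\in\{0,\dots,n_2\}$. By (5), $u=k-v$ lies in $[0,n_1]$ for every $k\in K_t$. The univariate polynomial $F(u,v)+(-1)^vH(u,v)$ vanishes at these values and is thus divisible by $q(u+v)$. Its quotient $\Psi(\cdot,v)$ has degree at most $D$.

Recall that $\chi_T(S)=\chi_S(T)$ and $(-1)^v=\chi_{C_2}(T)$. In either case, as a function of $T$, the quotient $\Psi$ is a combination of characters $\chi_S$ with $S$ within distance $3D$ of $\emptyset$ or $C_2$. It is therefore the Fourier transform of a vector with at most $2(n+1)^{3D}$ nonzero entries.

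Let $\mu_0$ be the projection of that vector onto the parity of $K_t$. The Fourier transforms of $\nu_0$ and $q(\Delta)\mu_0$ agree on orders of this parity and vanish on all others. So these two vectors are equal.

**Step 4: Restoring the size bound.** We now have $\nu=q(\Delta)\mu$ for $\mu=\mu_0+\mu_1$. If $\mu\ne0$, then $N=n^r\|\mu\|_0$ satisfies $\log N=O(\log^2s)$. Lemma 3.1 gives $N\le\|\nu\|_0^2\le s^2$. This proves the Claim.

**Conclusion.** Take $t=0$. If $\mu\ne0$, then $N=d^r\|\mu\|_0\le s^2$, and the sharper inequality in Lemma 3.1 gives

$$N\le\|\nu\|_0\,(2\log s)^{100\log_ds}=s^\eta\|\nu\|_0 .$$

Finally, suppose $d^r>s^3$. Because $d\le s$, some subset of $K$ has a size $r'$ with $s^2<d^{r'}\le s^3$. The Claim for this subset forces $\mu=0$. Hence $\nu=0$, and the conclusion is trivial. ∎

### A.3 Proof of Corollary 3.3

Apply Theorem 3.2 with $s=d^{c+1}$ to the given $r>c$ orders. The quotient of their parity has at most $2s^\eta d^{c-r}$ nonzero entries. Since $s^\eta$ is polylogarithmic, this is less than one for large $d$. The part of $\nu$ of that parity is therefore zero. ∎

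### A.4 Proof of Proposition 4.1

By linearity, take $f=\chi_T$. If $|T|$ is even, all terms in (2) vanish. If $z=|T|$ is odd, then $\hat\sigma_i(T)=-2\cdot\mathbf 1[i\in T]$. By Theorem 2.1, equation (2) reduces to $1/z=P_J(z)+R_J(z)/z$, which is the definition of $P_J$.

Each application of $\Delta$ moves a support by at most one step, which gives the support statement. If all odd orders of $f$ belong to $J$, then $R_J(\Delta)f$ is even and has zero Shapley values. ∎

### A.5 Proof of Lemma 5.1

Draw $f$ from a nondegenerate Gaussian distribution on $\mathcal V_K$, and fix the algorithm's random choices. Condition on its transcript, and let $X$ be the queried family. The conditional distribution of $f$ is a nondegenerate Gaussian on a translate of $\{g\in\mathcal V_K:g|_X=0\}$.

Since $|X|<Q(K)$, the linear map $\phi$ is nonconstant on this affine space. The output thus equals $\phi(f)$ with probability zero. Fubini's theorem gives a fixed $f$ on which the randomized algorithm succeeds with probability zero. ∎

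### A.6 Proof of Proposition 5.2

We may discard the even members of $K$. Put $t=(k+1)/2$ and $J=\{1,3,\dots,2t-1\}\setminus K$, so that $|J|=t-r$. Let $X$ be an exact design. Let $X'$ consist of the coalitions within distance $t-r$ of $X\cup\{\emptyset\}$.

Suppose $|X'|<\binom dt$. Then some nonzero $g\in\mathcal V_{\{t\}}$ vanishes on $X'$. Choose a player $i$ on whom $g$ depends, and write $g=g_0+\chi_{\{i\}}g_1$ with $g_0,g_1$ independent of $i$.

The game $f=g\,g_1$ is odd, has order at most $2t-1$, and vanishes on $X'$. The marginal contributions of player $i$ are $-2g_1(S)^2$, so $\phi_i(f)<0$.

The game $R_J(\Delta)f$ lies in $\mathcal V_K$ and vanishes on $X$. The vector $P_J(\Delta)\sigma_i$ is supported in $X'$, so (2) gives $\phi_i(R_J(\Delta)f)=\phi_i(f)\ne0$. This contradicts exactness. Therefore

$$(|X|+1)\,B(t-r)\ge\binom dt .$$

For $1\le j\le t$ we have $\binom dj/\binom d{j-1}\ge(d-t+1)/t=\kappa>1$. Thus $B(t-r)\le\binom dt\kappa^{-r}/(1-1/\kappa)$, which proves the bound.

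If $K$ has at least $\alpha d$ odd members, then for large $d$ at least $\alpha d/2$ of them are at most $(1-\alpha/2)d$. For this subset, $\kappa\ge1+\alpha/2$. Monotonicity of $Q$ gives the exponential bound. ∎

### A.7 Proof of Theorem 5.3

Proposition 4.1 gives the upper bounds. For the lower bounds, discard the even members of $K$.

**Part (a).** Put $E=2r\log d$. Fix a sufficiently large constant $C_0\ge2100$. We prove by induction on $r$ that

$$Q(K)\ge(d/E^{C_0})^r\qquad\text{whenever }E^{C_0}\le d^{1/3}. \tag{6}$$

This gives (a) with $C=3C_0$, because otherwise the asserted lower bound is at most one. Since $E\ge2$, the condition in (6) lets us assume that $d$ is large.

For $r=1$, the vectors $\phi(\chi_T)$ are multiples of the indicator vectors of all $k$-subsets, where $1\le k<d$. These span $\mathbb R^d$, so $Q(K)\ge d$.

Let $r\ge2$, and call an order *low* if it is less than $20E$. For any nonempty set $I$ of low odd orders, Proposition 5.2 applies with $\kappa\ge d/(21E)$ and gives

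$$Q(I)\ge(d/E^2)^{|I|}. \tag{7}$$

This settles the case in which all members of $K$ are low.

Otherwise, let $J$ consist of $\lfloor r/2\rfloor$ members of $K$ that are not low, or all of them if there are fewer. Put $I=K\setminus J$. Either $I$ consists of low orders, or $|I|=\lceil r/2\rceil\le2r/3$. By (7) or the induction hypothesis,

$$Q(I)\ge d^{|I|}E^{-2C_0r/3}. \tag{8}$$

Take an exact design for $K$ of size $m=Q(K)\le2B(r)$, with vectors $\nu_i$. Define

$$\omega_i=\big(\nu_i-P_J(\Delta)\sigma_i\big)_{\rm odd}.$$

For $|T|=k\in K$,

$$\hat\omega_i(T)=-2\cdot\mathbf 1[i\in T]\Big(\frac1k-P_J(k)\Big)=R_J(k)\,\phi_i(\chi_T). \tag{9}$$

In particular, $\omega_i$ filters $J$. All the $\omega_i$ are supported in one family of size at most $2m+2B(|J|)$, which is at most $s/2$ for $s=d^{2r}$.

Since $\log s=E$ and $J\subseteq[20E,d-20E]$, Theorem 3.2 applies. After rescaling, it gives vectors $\mu_i$ with

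$$\omega_i=R_J(\Delta)\mu_i,\qquad\|\mu_i\|_0\le s^2.$$

For $k\in I$ we have $R_J(k)\ne0$. Dividing (9) by this number shows that $\hat\mu_i(T)=\phi_i(\chi_T)$ whenever $|T|\in I$. So the union $Y$ of the supports of the $\mu_i$ is an exact design for $I$, and $|Y|\ge Q(I)$.

Choose a linear combination $\mu$ of the $\mu_i$ whose support is all of $Y$. Then $R_J(\Delta)\mu$ is the same combination of the $\omega_i$. Apply Lemma 3.1 with $N=d^{|J|}|Y|\le s^3$. Here $\log N\le3E\le E^2$ and $\log_dN\le6r$. Together with (8), this gives

$$2m+2B(|J|)\ \ge\ d^{|J|}\,Q(I)\,E^{-600r}\ \ge\ d^rE^{-(2C_0/3+600)r}\ \ge\ 4\,(d/E^{C_0})^r .$$

Finally, $B(|J|)\le(d+1)^{r/2}\le(d/E^{C_0})^r$. This proves (6).

**Part (b).** Let $X$ be an exact design with vectors $\nu_i$. We may assume that $X$ meets at most $B(r)$ complementary pairs. Define $\omega_i$ as above, now with $J=K$. Each $\omega_i$ filters $K$ and has at most $4B(r)$ nonzero entries. Theorem 3.2 with $s=8B(r)$ gives

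$$\omega_i=R_K(\Delta)\mu_i,\qquad\|\mu_i\|_0\le(\log d)^{O_r(1)}.$$

Suppose every $\mu_i$ is zero. Then $(\nu_i)_{\rm odd}=(P_K(\Delta)\sigma_i)_{\rm odd}$. Because $P_K$ has degree exactly $r-1$, this vector is nonzero at every $r$-set containing $i$. Hence $X$ meets at least $\binom dr$ pairs.

Otherwise, choose $i$ and a coalition $y$ in the support of $\mu_i$. Mark every player on which $y$ differs from another support point within distance $2r$ of $y$. Only polylogarithmically many players are marked.

If $T$ is an $r$-set of unmarked players, then $y$ is the only support point within distance $r$ of $y\oplus T$. Since $R_K$ has degree $r$, it follows that $\omega_i(y\oplus T)\ne0$. These coalitions lie in $(1-o(1))\binom dr$ distinct complementary pairs.

The vector $P_K(\Delta)\sigma_i$ has only $O_r(d^{r-1})$ nonzero entries. Thus $(\nu_i)_{\rm odd}$ is nonzero on $(1-o(1))\binom dr$ pairs, and $X$ meets each of them. ∎

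### A.8 Proof of Corollary 5.4

For any game $f$, the signed average of its flips

$$2^{-d}\sum_{U\subseteq[d]}\chi_T(U)\,f(\,\cdot\oplus U)$$

is its Fourier component along $\chi_T$. A linear space closed under flips is therefore spanned by characters. If it is also closed under relabelings, it equals some $\mathcal V_K$. Applying this to the span of the relabelings and flips of one game proves (b).

For (a), the set $\mathcal F-\mathcal F$ is convex and symmetric about zero. Every element of its span $\mathcal V_K$ is thus a scalar multiple of a difference of two members of $\mathcal F$. Consequently, a family of coalitions determines $\phi$ on $\mathcal F$ exactly when it is an exact design for $K$. ∎
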